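# Value Restriction Forces Approximate Clones, in One of Two Senses

Claude

*Autonomous unpublished manuscript*

Manuscript: January 2027

## Abstract

Two candidates in an ordinal election can resemble clones in two ways: many voters rank them adjacently, or few candidates separate them on average. We ask whether Sen's value restriction, the classical condition that excludes majority cycles, forces such a pair to exist.

For each measure taken alone, it does not. However, the two measures cannot fail together. For every $c>0$ there is an $\varepsilon>0$, depending only on $c$, such that every value-restricted election with $m$ candidates has a pair that is adjacent for at least an $\varepsilon$ fraction of the voters, or a pair that is separated on average by at most $cm$ candidates. When every triple of candidates is restricted in the same position, we prove much stronger guarantees for both measures, with optimal constants for the first and the optimal order $\sqrt m$ for the second.

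## 1 Introduction

Candidates are clones if all voters rank them consecutively. Since a single ballot can destroy this property, Delemazure [2026] studies two relaxations. A pair consists of *$\alpha$-deletion clones* if at most a fraction $\alpha$ of the voters separate it. It consists of *$\beta$-swap clones* if on average at most $\beta$ candidates are ranked between its members.

By averaging, every election with $m$ candidates has a pair with $\alpha\le 1-2/m$ and a pair with $\beta\le (m-2)/3$ [Delemazure, 2026, Proposition 3.4]. The uniform profile attains both bounds. In simulations with ten candidates, the same paper finds much lower values for structured preferences, such as single-peaked and single-crossing ones.

Does structure *force* these low values, or do they come from the way elections are sampled? A natural setting for this question is the value restriction of Sen [1966]. It covers single-peaked, single-crossing and group-separable preferences, and indeed every Condorcet domain. We look for guarantees that beat averaging by an unbounded factor: a value of $\alpha$ bounded away from $1$, or a value of $\beta$ that is a vanishing fraction of $m$.

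### 1.1 Our contributions

In Section 3, we show that neither guarantee holds by itself. For even $m$, a single-crossing profile can attain $\alpha=1-2/m$ for all pairs. Other value-restricted profiles have $\beta\ge(m-3)/18$ for all pairs.

In Section 4, we prove our main result, Theorem 4.1: along any sequence of value-restricted profiles, if the least $\alpha$ tends to $1$, then the least $\beta$ is $o(m)$. There is no assumption on the number of voters. The proof uses Ramsey's theorem, so the rate it gives is very poor.

In Section 5, we determine which guarantees hold for each combination of Sen's three conditions. The table gives the worst case of the least $\alpha$ and of the least $\beta$. The lower bounds hold for infinitely many $m$.

| Every triple has a candidate who is never… | $\alpha$ | $\beta$ |
|---|---|---|
| middle | $1/2$ | $\Theta(\sqrt m)$ |
| last (symmetrically, first) | $2/3$ | $\Theta(\sqrt m)$ |
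| first, or one who is never last | $1-2/m$ | $\Omega(\sqrt m)$ and $O(m^{3/4})$ |
| middle, or one who is never last (symmetrically, first) | arbitrarily close to $1$ | $\Theta(m)$ |
| in one of the three positions | $1-2/m$ | $\Theta(m)$ |

We do not determine the exponent in the third row.

### 1.2 Related Work

The closest work is that of Delemazure [2026], whose averaging bounds are, to our knowledge, the only earlier guarantees that apply to all value-restricted profiles. Janeczko et al. [2024] introduced a measure equivalent to $\alpha$ and evaluated it experimentally. Faliszewski et al. [2025] study the complexity of finding imperfect clones. Elkind et al. [2012] describe perfect clones, including in single-peaked and single-crossing elections. Condorcet domains are surveyed by Puppe and Slinko [2024]. Faliszewski et al. [2026] measure their diversity through distances between rankings, whereas we consider distances between candidates.

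Several of our tools are borrowed. Viewing a pair of candidates as a bipartition of the rankings underlies the median-graph theory of Condorcet domains [Puppe and Slinko, 2019]. Our hulls adapt the implication classes of Gallai [1967]. Theorem 3.2 combines three caterpillar group-separable profiles [see Faliszewski et al., 2022]. In Section 5, finding a close pair by a packing argument follows Chazelle and Welzl [1989]. The four-ranking structure in the never-middle case is the one studied by Danilov and Koshevoy [2013] and Karpov and Slinko [2023]. For two voters, the order $\sqrt m$ is known from maximin Latin hypercubes [van Dam et al., 2007].

## 2 Preliminaries

A profile $P$ assigns a strict ranking of $m\ge2$ candidates to each voter in a finite set $V$. We write $\sigma_v(x)$ for the position of $x$ in the ranking of $v$. The *weight* of $A\subseteq V$ is $\Pr(A)=|A|/|V|$. Any rational probability distribution on rankings defines a profile. For a uniformly random voter $v$, put

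$$\alpha(x,y)=\Pr\big(|\sigma_v(x)-\sigma_v(y)|>1\big),\qquad \beta(x,y)=\mathbb E\,|\sigma_v(x)-\sigma_v(y)|-1 .$$

Let $\alpha(P)$ and $\beta(P)$ be the minima of these quantities over pairs of distinct candidates.

**Definition 2.1.** A triple of candidates is *never-first*, *never-middle* or *never-last* if one of its members never takes that position when the rankings are restricted to the triple. A profile is *value-restricted* if every triple has at least one of these properties.

Equivalently, no triple is ranked in all three orders $abc$, $bca$, $cab$. In single-peaked profiles every triple is never-last. In single-crossing profiles, where the voters can be ordered so that each pair is reversed at most once, every triple is never-first or never-last.

Besides the theorems of Ramsey, Dilworth, Turán and Sauer–Shelah, we use two published results.

**Gallai's theorem** [Gallai, 1967; Gyárfás and Simonyi, 2004]. *Color the edges of a complete graph on at least two vertices so that no triangle has three distinct colors. Then the vertices can be partitioned into at least two parts so that any two parts are joined in a single color, and at most two colors occur between parts.*

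**Packing lemma** [Haussler, 1995; Matoušek, 1999, Lemma 5.14]. *Fix $A$ and $d>1$. Suppose that a family of subsets of a finite set $\Omega$ has at most $Ak^d$ distinct traces on any $k\ge1$ points. If its members pairwise differ in at least $\delta|\Omega|$ points, then it has $O(\delta^{-d})$ members.*

## 3 Each Measure Can Fail

For deletion clones, even the single-crossing condition gives no improvement on averaging.

**Proposition 3.1.** *For every even $m$, some single-crossing profile has $\alpha(P)=1-2/m$.*

*Proof.* Start from any ranking. In odd rounds, swap positions $(1,2),(3,4),\dots$, and in even rounds, swap positions $(2,3),(4,5),\dots$. This is the odd–even transposition network, which swaps each pair exactly once in $m$ rounds [Knuth, 1998, Section 5.3.4]. Take as voters the rankings after rounds $1,3,\dots,m-1$. They are single-crossing.

The pairs adjacent after round $j$ are exactly those swapped in rounds $j$ and $j+1$. Hence each pair is adjacent for exactly one of the $m/2$ voters. ∎

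These rankings form Walecki's decomposition of the complete graph into Hamiltonian paths. Swap clones require a different construction, in which three groups take turns surrounding one another.

**Theorem 3.2.** *Among profiles in which every triple is never-middle or never-last:*

1. *for every $m=3k$ with $k\ge2$, there is one with $\beta(P)\ge(m-3)/18$;*
2. *for every $\varepsilon>0$, there are $c>0$ and profiles with arbitrarily large $m$ such that $\alpha(P)\ge1-\varepsilon$ and $\beta(P)\ge cm$.*

*Proof.* (1) Take groups $X,Y,Z$, each with members indexed $1,\dots,k$. The *target* of $X$ is $Y$, that of $Y$ is $Z$, and that of $Z$ is $X$. Write $\overrightarrow G$ for $g_1\succ\dots\succ g_k$, and $\overleftarrow G$ for its reverse. Given a ranking $\pi$, form $G[\pi]$ by adding $g_k,g_{k-1},\dots,g_1$ in turn, each at the top or the bottom according to a fair coin. Use three equally likely types of voters:

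$$X[\overrightarrow Y]\succ\overleftarrow Z,\qquad \overrightarrow X\succ Y[\overleftarrow Z],\qquad Z[\overrightarrow X]\succ\overleftarrow Y .$$

In a triple meeting all three groups, the member of $X$ is never last. Any other triple meets some group $G$ and lies in the union of $G$ and its target. In every ranking, the target of $G$ and all $g_j$ with $j>i$ lie on the same side of $g_i$. So the triple's member of $G$ with least index is never in the middle.

Every pair consists of some $g\in G$ and another member of $G$ or of its target. Condition on the type in which $G$ surrounds its target. Two members of $G$ have the whole target between them with probability $1/2$. Between $g$ and a member of the target, there are on average $(k-1)/2$ other members of the target. Thus $\beta(P)\ge(k-1)/6$.

(2) Call a profile *$(p,b)$-spread* if it has the following two properties.

- Each pair is adjacent with probability at most $p$. Each candidate is first with probability at most $p$, and last with probability at most $p$.
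- We have $\beta(P)\ge b$, and each candidate has on average at least $b$ candidates below it.

The profile above is $(5/6,(k-1)/6)$-spread. Indeed, each event in the first property has probability at most $1/2$ within one of the three types. Also, each candidate is above its whole target with probability at least $1/6$.

Given a $(p,b)$-spread profile, take two copies $C',C''$ of its candidates and put $q=p(1-p)/2$. With probability $1-q$, rank $C'$ above $C''$, ordering the copies by two independent voters. With probability $q$, use

$$c_1''\succ c_1'\succ c_2''\succ c_2'\succ\dots\succ c_m''\succ c_m',$$

where $c_1\succ\dots\succ c_m$ is a fixed ranking of the old profile.

Each event in the first property now has probability at most $\max\{(1-q)p,\;p^2+q\}=(1-q)p$. When $C'$ is above $C''$, all members of $C'$ below $x\in C'$ separate $x$ from $C''$. It follows that the new profile is $((1-q)p,(1-q)b)$-spread.

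Triples within one copy keep their restriction. Consider $a,a'$ in one copy and $u$ in the other. Either $u$ is never in the middle, or the interleaved ranking has, say, $a\succ u\succ a'$. In that case, $a$ is never last if $u\in C''$, and $u$ is never last if $u\in C'$.

Iterating $p\mapsto p-p^2(1-p)/2$ from $5/6$ gives $p\le\varepsilon$ after a number $t$ of steps independent of $k$. Then $m=3k2^t$ and $\beta(P)\ge2^{-t}(k-1)/6\ge4^{-t}m/36$. ∎

## 4 The Two Measures Cannot Fail Together

In Theorem 3.2(2), the constant $c$ tends to zero with $\varepsilon$. This is unavoidable.

**Theorem 4.1.** *For every $c>0$ there is an $\varepsilon>0$ such that every value-restricted profile $P$ satisfies*

$$\alpha(P)\le1-\varepsilon\qquad\text{or}\qquad\beta(P)\le cm .$$

A transitive majority relation would not suffice, as one sees by adding a single voter to the uniform profile.

The proof shows that if $\beta(P)>cm$, then linearly many candidates are nested around a common center, as in $G[\pi]$. Other candidates may be ranked among them, but the identity of their neighbors cannot vary too much from voter to voter. All profiles in this section are value-restricted.

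### 4.1 Crossing splits

Let $S(x,y)$ be the set of voters who prefer $x$ to $y$. The *split* $[xy]$ is the unordered bipartition of $V$ with *sides* $S(x,y)$ and $S(y,x)$. Two sets $A,B\subseteq V$, or their splits, *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all nonempty. They *$\kappa$-cross* if these four sets have weight at least $\kappa$.

The distance between two sets is the weight of their symmetric difference. We write $d_z(x,y)$ for the distance between $S(x,z)$ and $S(y,z)$. It is the weight of the voters who rank $z$ between $x$ and $y$.

**Lemma 4.2.** *If $[xz]$ and $[yz]$ cross, then $S(x,y)=S(x,z)$ or $S(y,x)=S(y,z)$.*

*Proof.* Within the triple, $z$ takes all three positions, and each of $x,y$ is sometimes first and sometimes last. So $x$ or $y$ is never in the middle. ∎

**Lemma 4.3.** *For every $\eta>0$ there is a $\kappa>0$ with the following property. For every $t$ there is a number $T(\eta,t)$ such that any $T(\eta,t)$ sets at pairwise distance at least $\eta$ include $t$ that pairwise $\kappa$-cross.*

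*Proof.* Put $r=4/\eta+1$, take an integer $T_0>2r^2$, and let $\kappa=\eta/T_0^2$. By Ramsey's theorem, it suffices to find one $\kappa$-crossing pair among any $T_0$ of the sets.

Suppose there is none. For each pair, delete the voters in the lightest of its four regions. This removes weight less than $\eta/2$. What remains of the sets is pairwise non-crossing, with distances at least $\eta/2$.

At least half of the sets agree on whether they contain a fixed remaining voter. After complementing them all if necessary, they omit this voter, so any two are nested or disjoint. A nested subfamily has at most $r$ members, and so does a disjoint one. Dilworth's theorem gives $T_0/2\le r^2$, a contradiction. ∎

Fix a candidate $z$, and write $h_x=[xz]$ for $x\ne z$. Two pairs $pq$ and $pw$ are *linked* if $[pq]=[pw]\ne[qw]$. The *class* of $x$ consists of the pairs obtainable from $xz$ by successive links. The *hull* $K(x)$ is the set of candidates that these pairs cover. Thus $x,z\in K(x)$, and the class is a connected graph on $K(x)$ whose edges all have split $h_x$.

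A candidate $w\notin K$ is *uniform* on a set $K$ if $S(w,p)$ is the same for all $p\in K$. This means that no voter ranks $w$ between two members of $K$. Write $x\rhd y$ if $K(y)\subseteq K(x)$, $x\notin K(y)$, and $x$ is uniform on $K(y)$. This relation is a strict partial order.

**Lemma 4.4.**

1. *If $w\notin K(x)$ and $[wp]$ crosses $h_x$ for some $p\in K(x)$, then $w$ is uniform on $K(x)$.*
2. *If $h_x,h_y,h_u$ pairwise cross, then two of $x,y,u$ are comparable under $\rhd$.*

*Proof.* (1) Let $pq$ be in the class of $x$. By Lemma 4.2, either $S(w,q)=S(w,p)$ or $[qw]=h_x$. In the second case $qw$ is linked to $qp$, contrary to $w\notin K(x)$. So the first case holds, and it propagates through the connected class.

(2) Suppose that $h_x$ and $h_y$ cross. We first show that $y\in K(x)$ implies $K(y)\subseteq K(x)$. Otherwise, some pair $pq$ in the class of $y$ lies in $K(x)$ and is linked to a pair $pw$ with $w\notin K(x)$. Since $[wp]=h_y$, part (1) gives $[wq]=[wp]$, contrary to the definition of a link.

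By Lemma 4.2, we may assume $[xy]=[xz]$. Then $xy$ is linked to $xz$, so $K(y)\subseteq K(x)$. If $x\in K(y)$, the two hulls are equal. Otherwise $x\rhd y$, by part (1).

So if no two of $x,y,u$ are comparable, they have the same hull. Color its pairs $h_x$, $h_y$, $h_u$ or "other", according to their splits. By Lemma 4.2, no triangle has three colors. Yet each of the first three colors forms a connected spanning graph, and so occurs between the parts of any nontrivial partition. This contradicts Gallai's theorem. ∎

A *crossing chain* $I$ is a $\rhd$-chain of at least two candidates whose splits $h_x$ pairwise cross. Its largest and smallest hulls are $K^+(I)$ and $K^-(I)$. Its *atoms* are the nonempty cells of the partition of $V$ generated by these splits. The next lemma limits how an outsider can enter a hull.

**Lemma 4.5.** *Let $I$ be a crossing chain, and suppose that $w\notin K^+(I)$ is not uniform on $K^-(I)$. Then one of the following holds:*

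- *for every $p\in K^-(I)$, the set $S(w,p)$ lies within one atom;*
- *for every $p\in K^-(I)$, the set $S(p,w)$ lies within one atom.*

The atom may depend on $p$. We denote the set in question by $X(w,p)$, and call $w$ *low* in the first case and *high* in the second.

*Proof.* Fix $p\in K^-(I)$. By Lemma 4.4(1), $[wp]$ crosses no $h_x$ with $x\in I$. So for each $x\in I$, some side of $[wp]$ lies within a side of $h_x$. The two sides of $[wp]$ cannot do this for two different members of $I$, because the splits of those members cross. Hence one side of $[wp]$ lies within an atom. Only one does, as there are at least four atoms.

Suppose that neither conclusion holds. By connectivity, the class defining $K^-(I)$ contains a pair $pq$ such that $S(w,p)$ and $S(q,w)$ each lie within an atom. By transitivity,

$$S(q,p)\subseteq S(w,p)\cup S(q,w).$$

The set $S(q,p)$ is a union of at least two atoms. Therefore $S(w,p)$ and $S(q,w)$ are distinct atoms whose union is $S(q,p)$. Their voters rank $w\succ q\succ p$ and $q\succ p\succ w$, respectively. The voters of the nonempty set $S(p,q)$ rank $p\succ w\succ q$. These three orders violate value restriction. ∎

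### 4.2 Finding a long chain

From now on, fix $c\in(0,1)$, assume $\beta(P)>cm$, and let $m$ be sufficiently large. A *constant* is a positive number depending only on $c$.

**Lemma 4.6.** *There are constants $s,\kappa$ and a set $Z$ of at most $s$ candidates, called references, with the following property. For every $t$, any $T^*(t)$ candidates outside $Z$ include $t$ whose splits with one common reference pairwise $\kappa$-cross. Here $T^*(t)$ depends only on $c$ and $t$.*

*Proof.* Cut each ranking into at most $16/c$ intervals of length $\lceil cm/16\rceil$, ignoring the remainder. Draw $s$ references independently and uniformly. They miss a given interval with probability at most $(1-c/16)^s$. So for a large constant $s$, some draw meets every interval of every voter outside a set of weight at most $c/4$.

Let $x,x'\notin Z$ be distinct. Since $\beta(x,x')>cm$, voters of weight at least $3c/4$ put at least $cm/4$ candidates between them, and hence a whole interval. So voters of weight at least $c/2$ put a reference between them. Thus $d_y(x,x')\ge c/(2s)$ for some $y\in Z$.

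Color each pair by such a reference. The claim follows from Ramsey's theorem and Lemma 4.3 with $\eta=c/(2s)$. ∎

**Lemma 4.7.** *There are constants $\delta,\gamma$, a reference $z$, and a chain $x_1\rhd\dots\rhd x_L$ outside $Z$, with hulls defined relative to $z$, such that:*

1. *$L\ge\gamma m$, and $d_z(x_i,x_j)\ge\delta$ whenever $i\ne j$;*
2. *each reference belongs to all of the hulls $K(x_i)$ or to none.*

We call these references *inner* and *outer*, respectively. In particular, $z$ is inner.

*Proof.* Put $t=\lceil4/c\rceil$ and $\delta=\min\{\kappa/5,\;c/(8t)\}$. Repeated use of the bipartite Ramsey theorem gives a constant $M$ with the following property. In any two-coloring of a complete $t$-partite graph with parts of size at least $M$, one can choose two vertices per part so that any two chosen pairs are joined in a single color.

For each reference $y$, take a maximal set of *centers* outside $Z$ at pairwise $d_y$-distance at least $\delta$. Assign each candidate outside $Z$ to a center at distance less than $\delta$. This gives *clusters* of diameter less than $2\delta$. We claim that some reference has at least $m/(2sM)$ centers.

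Otherwise, at least $m/2-s$ candidates lie in a cluster of size at least $M$ for every reference. By Lemma 4.6, some $t$ of them have pairwise $\kappa$-crossing splits with one reference $y$. Since $4\delta<\kappa$, they lie in distinct clusters for $y$. For the same reason, $[xy]$ crosses $[uy]$ whenever $x$ and $u$ come from two different clusters among these $t$.

By Lemma 4.2, each such pair satisfies $S(x,u)=S(x,y)$ or $S(u,x)=S(u,y)$. Color it accordingly, and choose a pair from each cluster using the property of $M$. For any two chosen pairs, both members of one pair compare with the other pair exactly as they compare with $y$.

Outside a set of weight at most $2t\delta$, no voter ranks $y$ inside a chosen pair. For such a voter, the $t$ pairs therefore span disjoint intervals of the ranking. The average of $\beta$ over these pairs is then at most

$$m/t+2t\delta m\le cm/2,$$

a contradiction. This proves the claim.

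Let $z$ be a reference with at least $m/(2sM)$ centers. By Lemmas 4.3 and 4.4(2), every $\rhd$-antichain of centers has fewer than $T(\delta,3)$ members. Dilworth's theorem gives a chain of linear length. Each reference belongs to an initial segment of its hulls. So the chain splits into at most $s+1$ intervals satisfying (2), and we keep the longest. ∎

### 4.3 Counting neighbors

Let $\theta\in(0,1/2)$, and call an atom *light* if its weight is at most $\theta$.

**Lemma 4.8.** *There is a constant $\zeta$, independent of $\theta$, such that the following holds for all $N\ge N_0(c,\theta)$. Any $N$ consecutive members of the chain contain a crossing chain $I$ and two later members $a,a'$ for which the set*

$$E=\{v:\ v\text{ lies in a light atom of }I\text{ and ranks }z\text{ between }a\text{ and }a'\}$$

*has weight at least $\zeta$.*

*Proof.* Take $Q=\lceil2/\delta\rceil$ successive runs of chain members. By Lemma 4.3, if the runs are long enough, each contains a crossing chain with more than $2^{1/\theta}$ members. At most $1/\theta$ of its atoms are not light. So two of its members lie on the same side of $z$ in each of those atoms. The voters who rank $z$ between these two form a union of light atoms, of weight at least $\delta$.

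The $Q$ sets of voters obtained in this way have total weight at least $2$. By inclusion–exclusion, two of them intersect in weight at least $\zeta=Q^{-2}$. Take $I$ from the earlier run and $a,a'$ from the later one. ∎

*Proof of Theorem 4.1.* Suppose also that every pair is adjacent with probability at most $\varepsilon$. We will choose $\theta$, $N$ and $\varepsilon$, in this order, and reach a contradiction for all sufficiently large $m$.

**Blocks.** Cut the beginning of the chain into $B=\lfloor(L-1)/(2N)\rfloor$ blocks of length $2N$. Apply Lemma 4.8 to the first half of block $b$, obtaining $I_b,a_b,a_b',E_b$. For $1\le b\le B+1$, let $U_b=K(x_{2N(b-1)+1})$. These sets decrease and contain $z$. Every member of block $b$ lies in $U_b\setminus U_{b+1}$ and is uniform on $U_{b+1}$.

A random voter belongs on average to at least $\zeta B$ of the sets $E_b$. By convexity,

$$\sum_{b<b'}\Pr(E_b\cap E_{b'})\ge\frac{\zeta B(\zeta B-1)}2 .$$

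Fewer than $1/\theta$ indices $b$ have $|U_b\setminus U_{b+1}|>\theta m$, and they contribute at most $B/\theta$ to this sum. So for large $m$, some index $o$ satisfies

$$|U_o\setminus U_{o+1}|\le\theta m,\qquad \sum_{b>o}\Pr(E_o\cap E_b)\ge\zeta^2B/4. \tag{1}$$

Write $a=a_o$ and $a'=a_o'$. We use two facts about this pair.

- **(A)** Every voter in $E_o$ ranks all of $U_{o+1}$ between $a$ and $a'$. This holds because $z$ is between them and both are uniform on $U_{o+1}$.
- **(B)** For each $w\notin U_o$, the voters in $E_o$ who rank $w$ between $a$ and $a'$ have weight at most $2\theta$. Indeed, $a,a'\in K^-(I_o)$. If such voters exist, Lemma 4.5 puts them in $X(w,a)\cup X(w,a')$. This set lies within two atoms of $I_o$, and only light atoms meet $E_o$.

**Incidences.** An *incidence* is a pair $(v,x)$ such that $x$ is in the second half of a block $b>o$ and $v\in E_o\cap E_b$. Give each incidence weight $1/|V|$. For large $m$ we have $BN\ge\gamma m/4$. By (1), the total weight is then at least $\lambda m$, where $\lambda=\zeta^2\gamma/16$ is a constant.

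For an incidence $(v,x)$, let $w$ be the candidate next to $x$ in the ranking of $v$, in the direction of $z$. If $w\ne z$, then $v$ and $w$ determine $x$. We discard five kinds of incidences in turn.

1. *Those with $w\in U_{b+1}$.* Members of block $b$ are uniform on $U_{b+1}$. So for fixed $v$ and $b$, only the member nearest to $z$ on each side can qualify. The weight is at most $2B\le m/N$.

2. *Those with $w\in U_b\setminus U_{b+1}$.* Over all blocks, there are at most $Nm$ possible pairs $(x,w)$. The weight is at most $N\varepsilon m$.

From here on $w\notin U_b$, so $w$ lies strictly between $x$ and $z$. By (A), it lies between $a$ and $a'$.

3. *Those with $w\notin U_{o+1}$.* By (1) and (B), the weight is at most $3\theta m$.

4. *Those in which $v$ ranks an outer reference between $a$ and $a'$.* By (B), the weight is at most $2s\theta m$.

Now $w\in U_{o+1}\setminus U_b$, so $w$ is not a reference.

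5. *Those in which, for some reference $y$, the side of $[wy]$ containing $v$ has weight at most $\theta$.* Each split has at most one such side. The weight is at most $s\theta m$.

**The remaining incidences.** Put $T_1=T^*(2)$ and $T_2=2^{s+1}(2s+3)T_1$. We claim that for each $x$, the remaining incidences $(v,x)$ have weight at most $T_2(\theta+\varepsilon)$.

Suppose this fails for some $x$ in block $b$. Each atom of $I_b$ accounts for weight at most $\theta$, and each neighbor for weight at most $\varepsilon$. We can therefore choose greedily $T_2$ remaining incidences $(v_i,x)$ whose voters lie in distinct atoms and whose neighbors $w_i$ are distinct.

Lemma 4.5 applies to $I_b$ and each $w_i$, since $w_i\notin U_b$ and $v_i$ ranks $w_i$ between $x,z\in K^-(I_b)$. By pigeonhole, keep $(2s+3)T_1$ indices such that the $w_i$ are all high or all low, and the $v_i$ agree on the comparison of $z$ with every outer reference.

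Draw an arrow from $i$ to $j\ne i$ if $v_j\in X(w_i,p)$, where $p$ is $x$ or an inner reference. As the voters lie in distinct atoms, each index sends at most $s+1$ arrows. Turán's theorem gives $T_1$ indices with no arrows between them. By Lemmas 4.6 and 4.2, two of these indices $i\neq j$ and a reference $y$ satisfy

$$S(w_i,w_j)=S(w_i,y). \tag{2}$$

Suppose that $w_i$ and $w_j$ are high. Since there are no arrows, $v_i$ ranks $w_j$ above both $x$ and $z$, and hence above $w_i$. Likewise, $v_j$ ranks $w_i$ above $w_j$. If they are low, both comparisons are reversed. In either case, (2) shows that $v_i$ and $v_j$ disagree on the pair $w_i,y$.

Suppose that $y$ is outer. Both voters rank $w_i$ and $z$ between $a$ and $a'$, by (A). Neither ranks $y$ there, because kind 4 was discarded. So they compare $y$ with $w_i$ as they compare it with $z$, and on that they agree. This is a contradiction.

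Suppose that $y$ is inner. Since $v_j\notin X(w_i,y)$, we have $v_i\in X(w_i,y)$. This side of $[w_iy]$ then lies within the atom of $v_i$, which is light. So $(v_i,x)$ is of kind 5, again a contradiction. The claim follows.

**Conclusion.** Adding the bounds and dividing by $m$ gives

$$\lambda\le\frac1N+(3s+3+T_2)\,\theta+(N+T_2)\,\varepsilon .$$

The numbers $\lambda$, $s$ and $T_2$ depend only on $c$. Choose $\theta$, then $N\ge N_0(c,\theta)$, then $\varepsilon$, so that each of the three terms is less than $\lambda/3$. This is a contradiction for all $m\ge m_0(c)$.

Finally, decrease $\varepsilon$ to at most $2/m_0(c)$. The averaging bound $\alpha(P)\le1-2/m$ then covers all smaller $m$. ∎

## 5 Subclasses of Profiles

The profiles of Section 3 use different restrictions on different triples. With a single kind of restriction, both guarantees hold.

**Theorem 5.1.**

1. *If every triple is never-middle, then $\alpha(P)\le1/2$ and $\beta(P)\le\sqrt m$.*
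2. *If every triple is never-last, or every triple is never-first, then $\alpha(P)\le2/3$ and $\beta(P)=O(\sqrt m)$.*
3. *If each triple is never-first or never-last, then $\beta(P)=O(m^{3/4})$.*

*The implied constants are absolute. In (1) and (2), the bounds on $\alpha$ and the order $\sqrt m$ are best possible.*

*Proof.* (1) Let $D$ be an inclusion-minimal set of at least two candidates that all voters rank consecutively. Color its pairs by their splits. If $x$ is never between $y$ and $z$, then $[xy]=[xz]$, so Gallai's theorem applies. Let $g,h$ be the splits between parts, possibly equal.

Within a part $A$, call $p,p'$ equivalent if $S(u,p)=S(u,p')$ for all $u\in D\setminus A$. If they are not equivalent, these two sets are complementary for some $u$. Every voter then ranks $u$ between $p$ and $p'$, so $[pp']=[pu]\in\{g,h\}$. It also follows that every voter ranks each equivalence class consecutively. By minimality, the classes are singletons.

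Thus every pair in $D$ has split $g$ or $h$. Up to reversal, the voters therefore induce at most two rankings $\pi,\pi'$ of $D$. One of them is used by at least half of the voters, which gives $\alpha(P)\le1/2$.

Let $r=\lfloor\sqrt{|D|}\rfloor$. Among $r+1$ consecutive candidates in $\pi$, two have positions in $\pi'$ differing by at most $(|D|-1)/r<r+2$. This pair has $\beta\le r$.

(2) By reversal, assume that all triples are never-last. Then within any set of candidates, at most two are ever ranked last. If two candidates $a,b$ occur last overall, a voter who ranks $a$ last has either $b$ or one other fixed candidate just above $a$. The same holds with $a$ and $b$ exchanged. So at most three pairs occupy the last two positions. If only one candidate occurs last, at most two pairs do. Hence $\alpha(P)\le2/3$.

For $\beta$, represent each candidate by the set

$$R_x=\{(v,j):\sigma_v(x)\le j\}\subseteq\Omega=V\times\{1,\dots,m\}.$$

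Then $|R_x\triangle R_y|/|\Omega|=(\beta(x,y)+1)/m$. If these sets have $O(k^d)$ traces on any $k$ points, the packing lemma gives

$$\beta(P)=O(m^{1-1/d}). \tag{3}$$

Three candidates with traces $011,101,110$ on three points would each be ranked last among the three by some voter. So no three points are shattered, and the Sauer–Shelah lemma allows $d=2$.

(3) Write the traces on $k$ points as the rows of a binary matrix. On any three rows, at least one of the six nonconstant column patterns is missing. Let $f_r(k)$ be the maximum number of distinct rows of length $k$ such that any three show at most $r$ nonconstant column patterns. Then $f_1(k)\le2$, and for $2\le r\le5$,

$$f_r(k)\le f_r(k-1)+f_{r-1}(k-1).$$

To see this, delete the last column and consider the rows that had both extensions. Any three of them show at most $r-1$ nonconstant patterns, since their extensions can be chosen to supply a missing one. Hence $f_5(k)=O(k^4)$, and (3) applies with $d=4$.

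*Sharpness.* With two voters, every triple satisfies all three restrictions. Two voters from Proposition 3.1 give $\alpha(P)=1/2$. For $m=r^2$, give candidate $(i,j)\in\{0,\dots,r-1\}^2$ the positions $ri+j+1$ and $rj+r-i$. Candidates differing by $(a,b)$ have position differences $ra+b$ and $rb-a$. Their squares sum to $(r^2+1)(a^2+b^2)>r^2$, so $\beta(P)\ge\sqrt m/2-1$.

Finally, for $m\ge7$, take these single-peaked rankings of $1,\dots,m$, listed from last to first:

$$1,\,m,\,2,\,m-1,\dots;\qquad 1,\,2,\,3,\,m,\,4,\,m-1,\dots;\qquad m,\,m-1,\,1,\,m-2,\,2,\dots$$

Each continues by alternating between the two ends of the remaining interval. The sums of adjacent candidates lie in $\{m+1,m+2\}$, $\{3,5,m+3,m+4\}$ and $\{m-1,m,2m-1\}$, respectively. These sets are disjoint, so $\alpha(P)=2/3$. ∎

Together with Section 3 and reversal of all rankings, this establishes the table in the introduction.

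## 6 Discussion and Further Remarks

The low values seen in simulations of structured elections are only partly forced. Single-peaked preferences guarantee both kinds of approximate clones. Single-crossing preferences guarantee swap clones, but can match the uniform profile for deletion clones. Under value restriction in general, only the disjunction in Theorem 4.1 survives.

Two quantitative questions remain open. The first is whether $\varepsilon$ in Theorem 4.1 can be taken polynomial in $c$. The second is the exponent for profiles that mix never-first and never-last triples, which we have placed between $1/2$ and $3/4$.
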